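\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{{\bf A}}
\newcommand{\U}{{\bf U}}
\newcommand{\Zm}{{\bf Z}}
\newcommand{\Em}{{\bf E}}
\newcommand{\Sm}{{\bf S}}
\newcommand{\Pm}{{\bf P}}
\newcommand{\M}{{\bf M}}
\newcommand{\G}{{\bf G}}
\newcommand{\Id}{{\bf I}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\w}{{\bf w}}
\newcommand{\one}{{\bf 1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\LWE}{\mathrm{LWE}}

\begin{document}

\title{Limits on Improving the Thresholds of Sparse Recovery:\\ Hardness of Gaussian Compressed Sensing from Lattice Problems}
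\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-sparse vector of length $n$ is determined by about $k$ i.i.d.\ Gaussian measurements, whereas $\ell_1$ minimization needs about $2k\log(n/k)$. Reweighted algorithms improve on $\ell_1$ minimization by exploiting the distribution of the nonzero entries. We prove a limit on all such improvements, assuming the hardness of learning with errors (LWE), which follows from the worst-case quantum hardness of lattice problems. Let $k=n^\theta$ with $0<\theta<1$, and let the nonzero entries have any fixed distribution of finite variance. With $(2-\epsilon)k\log(n/k)/\log k$ Gaussian measurements and any inverse-polynomial noise level, no polynomial-time algorithm finds even a constant fraction of the support. At a small enough inverse-polynomial noise level, exhaustive search needs only $(1+\epsilon)k$ measurements. Thus Gaussian compressed sensing has a computationally hard phase, and no efficient noise-tolerant decoder works with $O(k)$ measurements. Under subexponential LWE the result extends to polylogarithmic sparsity, where it shows that $\ell_1$ minimization is optimal up to a factor $O(\log\log n)$. We also prove versions for noiseless measurements and for Gaussian perturbations of arbitrary matrices.
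\end{abstract}

\section{Introduction}
\label{sec:intro}

In compressed sensing one observes $\y=\A\x$, where $\A$ is an $m\times n$ matrix with $m<n$ and $\x$ has $k$ nonzero entries, and one wishes to find $\x$. The reference decoder is $\ell_1$ minimization \cite{CT},
\begin{equation}
\min_{\A\z=\y}\|\z\|_1 .
\label{eq:l1}
\end{equation}
For i.i.d.\ Gaussian $\A$, the number of measurements at which (\ref{eq:l1}) recovers a typical signal is given by the weak threshold of Donoho and Tanner. When $k=o(n)$ it is $(2+o(1))k\log(n/k)$, and this many measurements also allow stable recovery in noise \cite{DT,CRPW}. Exhaustive search does much better. It needs $k+1$ exact measurements, or $(1+\epsilon)k$ measurements that are accurate to $O(\log n)$ bits.

Khajehnejad, Xu, Avestimehr and Hassibi \cite{KXAH} took up the question of whether other polynomial-time algorithms have better thresholds than (\ref{eq:l1}). Following the experiments of \cite{CWB}, they proved that at linear sparsity a two-step reweighted algorithm does, when the nonzero entries are Gaussian or come from a broad class of continuous distributions. Their algorithm first recovers the support approximately and then uses this estimate to recover the signal. This leaves open how far such improvements can go. Given the best efficient algorithm and the most favorable distribution, can the logarithmic factor be removed? It is widely believed that it cannot. However, the evidence for i.i.d.\ Gaussian matrices has come from statistical physics and from the failure of restricted classes of algorithms.

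\medskip
\noindent\textbf{Our Contributions.} We prove a lower bound against \emph{all} efficient algorithms, under the standard assumption of lattice-based cryptography. Put
\begin{equation}
m^*(n,k)=\frac{2k\log(n/k)}{\log(k\log n)} .
\label{eq:mstar}
\end{equation}
If LWE is hard and $m\le(1-\epsilon)m^*$, then every efficient decoder finds only a vanishing fraction of the support (Theorem \ref{thm:main}). So even approximate support recovery is infeasible. This holds for Gaussian nonzero entries, for $\pm1$ entries, and for every other fixed distribution of finite variance. The noise may be as small as any inverse polynomial, or $\exp(-k^{\Omega(1)})$ under subexponential LWE.

For $k=n^\theta$ we have $m^*\sim 2k(1-\theta)/\theta$. This exceeds the information-theoretic requirement when $\theta<2/3$, by a factor that is unbounded as $\theta\to0$. For polylogarithmic $k$, the bound is within a factor $O(\log\log n)$ of the threshold of $\ell_1$ minimization.

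The proof constructs a matrix that cannot be efficiently distinguished from a Gaussian one, but whose columns, once multiplied by the amplitudes of the signal, lie extremely close to a hidden lattice. A measurement made with this matrix carries only about $\frac12\log k$ nats, however many of its digits are reported. Below $m^*$ the support is then hidden even from a decoder with unlimited time. An efficient decoder must perform equally badly on a true Gaussian matrix, since otherwise it would tell the two apart.

Earlier hardness results are of three kinds. First, sparse recovery is NP-hard for worst-case matrices \cite{Nat}, and there are average-case reductions for correlated or ill-conditioned designs \cite{BDT,KKMR,GVV24}. Second, for i.i.d.\ Gaussian matrices a hard phase is predicted in \cite{KMSSZ} and supported by an overlap gap property \cite{GZ22} and by low-degree lower bounds \cite{FP}. See also the statistical query bound of \cite{DGKLP} for the related problem of regression with oblivious outliers. Third, and closest to this paper, Gupte, Vafa and Vaikuntanathan \cite{GVV24} derive hardness from lattice problems for essentially isotropic Gaussian designs. Their result for these designs is in the \emph{unidentifiable} regime, where many sparse vectors fit the data and the task is to find any one of them. Ours applies where the data determine the signal.

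We use several known ideas. Replacing a uniform matrix by a pseudorandom one that loses information is the lossy-mode technique of cryptography \cite{PW,GKPV,MP}. The passage from the torus to Gaussian space rests on the smoothing lemma of \cite{MR}, and was used in \cite{GVV22} to reduce LWE to the continuous LWE problem of \cite{BRST}. Our counting argument is of the kind used for coin weighing \cite{ER}, and the conclusion parallels the ``nothing'' phase of \cite{RXZ}. What we add is a lossy version of \emph{real} Gaussian measurements, with no modular reduction, together with a choice of scale for each column that makes it lossy for continuous amplitudes too.

Our bound falls short of the Donoho--Tanner threshold by the factor $\log(k\log n)$, and it gives nothing new at linear sparsity.

Section \ref{sec:def} fixes notation and states the hardness assumptions, and Section \ref{sec:model} describes the signal model. Section \ref{sec:alg} presents a two-step reduction and the main theorem. The two steps are analyzed in Sections \ref{sec:lift} and \ref{sec:fail}. Section \ref{sec:gen} treats noiseless measurements and other matrices.

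\section{Basic Definitions}
\label{sec:def}

We write $[n]=\{1,\dots,n\}$ and $\T=\R/\Z$. The indicator vector of $K\subseteq[n]$ is $\one_K$, and $\A_K$ is the submatrix of columns indexed by $K$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural and limits are taken as $n\to\infty$. Algorithms are randomized Boolean circuits, which read real inputs to finitely many binary places. This includes polynomial-time Turing machines.

\begin{definition}[Learning with errors \cite{Reg}]
Let $\ell\ge1$, $0<\alpha<1$ and $q=\lceil \ell/\alpha\rceil$. A sample with secret ${\bf s}\in\Z_q^\ell$ is a pair
\[
\big({\bf p},\ \langle {\bf s},{\bf p}\rangle/q+e \bmod 1\big)\in\Z_q^\ell\times\T ,
\]
with ${\bf p}$ uniform and $e\sim\Nor(0,\alpha^2)$. The problem $\LWE(\ell,\alpha)$ is to distinguish independent samples with a common uniformly random secret from independent uniform samples. It is \emph{$T$-hard} if, for every circuit of size at most $T$, the two acceptance probabilities differ by less than $1/T$.
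\end{definition}

\begin{assumption}[Polynomial LWE]
\label{as:P}
For every constant $C\ge1$, $\LWE(\ell,\ell^{-C})$ is $\ell^C$-hard for all large $\ell$.
\end{assumption}

\begin{assumption}[Subexponential LWE]
\label{as:S}
For some $c\in(0,1)$, $\LWE(\ell,e^{-\ell^c})$ is $e^{\ell^c}$-hard for all large $\ell$.
\end{assumption}

There is a quantum reduction to $\LWE(\ell,\alpha)$ from approximating the length of the shortest vector of an arbitrary $\ell$-dimensional lattice within a factor $\tilde O(\ell/\alpha)$ \cite{Reg,PRS}. Each assumption therefore follows from the corresponding worst-case assumption against quantum circuits.

\section{Signal Model and Problem Description}
\label{sec:model}

Fix a distribution $f$ on $\R$ with finite variance and no atom at $0$. The support $K$ of $\x$ is a uniformly random $k$-subset of $[n]$, and the nonzero entries are i.i.d.\ with law $f$. We generate them by drawing $\xi_1,\dots,\xi_n$ i.i.d.\ from $f$, independently of $K$, and setting
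\begin{equation}
x_i=\xi_i \quad (i\in K),\qquad x_i=0\quad(i\notin K).
\label{eq:signal}
\end{equation}
The decoder receives $\A$ and
\begin{equation}
\y=\A\x+\sigma\w ,
\label{eq:model}
\end{equation}
where $\A\in\R^{m\times n}$ and $\w\in\R^m$ have independent $\Nor(0,1)$ entries. It outputs a set $L\subseteq[n]$ with $|L|\le k$, and is judged by the overlap $|L\cap K|$. An accurate estimate of $\x$ gives a large overlap, by taking $L$ to be its $k$ largest entries in magnitude.

Throughout, $k=o(n)$, and we work in either of two settings. Each comes with a resource parameter $N\ge n$.
\begin{itemize}
\item[(P)] Assumption \ref{as:P} holds, $k\ge n^\theta$ for a fixed $\theta>0$, and $N=n$.
\item[(S)] Assumption \ref{as:S} holds, $k\ge(\log n)^{5/c}$, and $N=\exp(k^{c/4})$.
\end{itemize}
A decoder is \emph{efficient} if its size is $N^{O(1)}$. The noise level is \emph{admissible} if $N^{-O(1)}\le\sigma\le1$. In both settings, polynomial-time decoders are efficient and inverse-polynomial noise is admissible.

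Admissible noise need not be a statistical obstacle. The following unconditional fact is proved in Appendix \ref{app:search}.

\begin{lem}[Exhaustive search]
\label{lem:search}
Let $\epsilon>0$, $(1+\epsilon)k\le m\le n$ and $\sigma\le n^{-2-2/\epsilon}$. Let $L$ be a $k$-set minimizing the distance from $\y$ to the column span of $\A_L$. With probability tending to one, $L$ contains every $i$ with $|x_i|\ge1/n$. In particular $\E|L\cap K|=(1-o(1))k$, and $\Prob(L=K)\to1$ for Gaussian or $\pm1$ entries.
\end{lem}

The problem is whether an efficient decoder can come close to this performance.

\section{Two-Step Reduction Algorithm}
\label{sec:alg}

Let $\varphi_t$ be the density of $\Nor(0,t^2)$. For $u\in\T$, the \emph{discrete Gaussian} $D(u;\mu,t)$ is the law on the coset $u+\Z$ that gives the point $z$ a mass proportional to $\varphi_t(z-\mu)$. We call $\mu$ its center and $t$ its width.

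Algorithm \ref{alg:main} turns a decoder into a test on matrices $\U\in\T^{m\times n}$. We apply it to \emph{uniform} $\U$, and to \emph{structured} $\U$ of the form
\begin{equation}
\U=\Sm\Pm/q+\Em \bmod 1 .
\label{eq:structured}
\end{equation}
Here $\Sm$ is $m\times\ell$ and $\Pm$ is $\ell\times n$, both with uniform entries in $\{0,\dots,q-1\}$, and $\Em$ has $\Nor(0,\alpha^2)$ entries. All these entries are independent.

\begin{algorithm}[ht]
\caption{Testing $\U$ with a sparse recovery decoder.}
\label{alg:main}
\textbf{Input:} $\U\in\T^{m\times n}$. \textbf{Parameters:} a decoder, $k$, $\sigma$, and numbers $\xi_1,\dots,\xi_n$ with $1/R\le|\xi_i|\le R$.
\begin{algorithmic}[1]
\STATE Put $h=1/(R\sqrt{\log n})$. For all $j\in[m]$ and $i\in[n]$, independently draw
\[
Z_{ji}\sim D\big(U_{ji};\,0,\,|\xi_i|/h\big),\qquad\text{and set}\qquad A_{ji}=hZ_{ji}/\xi_i .
\]
\STATE Draw $K$ and $\w$, and form $\x$ and $\y$ by (\ref{eq:signal}) and (\ref{eq:model}). Run the decoder on $(\A,\y)$ to obtain $L$. Accept with probability $|L\cap K|/k$.
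\end{algorithmic}
\end{algorithm}

The idea is the following. For uniform $\U$, Step 1 produces an essentially exact Gaussian matrix, whatever the numbers $\xi_i$ are. The scale of each column is chosen to cancel its amplitude, so that
\begin{equation}
\A\x=h\,\Zm\one_K .
\label{eq:cancel}
\end{equation}
For structured $\U$, the fractional parts of all $m$ entries of $\Zm\one_K$ are determined, up to an error far below the noise, by the $\ell$ residues $\Pm\one_K \bmod q$. Each integer part ranges over roughly $\sqrt{k\log n}$ values. The measurements therefore carry about $\frac m2\log(k\log n)$ nats, while the support has about $k\log(n/k)$. These two quantities are equal at $m=m^*$.

\begin{thm}[Hardness of Gaussian sparse recovery]
\label{thm:main}
In setting (P) or (S), fix $\epsilon>0$ and any distribution $f$ as in Section \ref{sec:model}. Let $\sigma$ be admissible and let
\[
m\le(1-\epsilon)\,\frac{2k\log(n/k)}{\log(k\log n)} .
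\]
Then the output $L$ of every efficient decoder satisfies $\E|L\cap K|=o(k)$.
\end{thm}

Two cases show what the theorem means. Under Assumption \ref{as:P}, take $k=\lceil n^\theta\rceil$ with $\theta<2/3$, a small $\epsilon$, and $\sigma=n^{-2-2/\epsilon}$. Throughout the range
\[
1+\epsilon\ \le\ \frac mk\ \le\ \frac{2(1-\theta)}{\theta}-\epsilon ,
\]
exhaustive search finds almost all of the support and polynomial-time decoders find almost none of it. Since $\theta$ may be arbitrarily small, no bound of the form $m=Ck$ suffices for all $n$ and $k$. Under Assumption \ref{as:S}, take $k=\lceil(\log n)^a\rceil$ with $a\ge5/c$. Then no efficient decoder improves on the threshold of $\ell_1$ minimization by more than a factor $(a+1+o(1))\log\log n$.

Section \ref{sec:lift} shows that Algorithm \ref{alg:main} accepts structured $\U$ with probability close to the decoder's overlap in the true Gaussian model. Section \ref{sec:fail} shows that this probability tends to zero, and completes the proof.

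We use the LWE parameters $\ell=\lceil k^{1/3}\rceil$ and $\alpha=1/T$. In setting (P) we take $T=\ell^C$, with the constant $C$ chosen large in terms of $\theta$ and the exponents in the decoder size and the noise level. In setting (S) we take $T=e^{\ell^c}$. In both cases $\LWE(\ell,\alpha)$ is $T$-hard, $T$ exceeds any prescribed fixed power of $N$, and $\log q=O(k^{1/3})$. In particular,
\begin{equation}
\ell\log q=o(k),\qquad \alpha n/\sigma\to0 .
\label{eq:params}
\end{equation}
Until the proof of Theorem \ref{thm:main}, the $\xi_i$ are fixed numbers and $1\le R=k^{o(1)}$. Note that $m\le m^*=o(n)$, because $k\log(n/k)\le n$.

\section{Gaussian Lifting, Step 1 of the Algorithm}
\label{sec:lift}

The widths used in Step 1 lie between $\sqrt{\log n}$ and $R^2\sqrt{\log n}$. We need three standard properties of discrete Gaussians of such widths. They are proved in Appendix \ref{app:dg}.

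\begin{lem}
\label{lem:dg}
The following hold for all large $n$, all centers, and all widths at least $\sqrt{\log n}$.
\begin{enumerate}
\item[(i)] If $u$ is uniform on $\T$ and $z\sim D(u;\mu,t)$, then the law of $z$ is within total variation distance $n^{-10}$ of $\Nor(\mu,t^2)$.
\item[(ii)] For every fixed $u$, the variable $z\sim D(u;\mu,t)$ satisfies $\E(z-\mu)^2\le3t^2$.
\item[(iii)] If $z_i\sim D(u_i;\mu_i,t_i)$, $1\le i\le r\le n$, are independent, then for any fixed signs and any $v\in\R$,
\[
\Prob(\pm z_1\pm\dots\pm z_r=v)\le(r\log n)^{-1/2}.
\]
\end{enumerate}
\end{lem}

\begin{thm}[Transfer to the structured matrix]
\label{thm:transfer}
Suppose that an efficient decoder has $\E|L\cap K|=pk$ when $\A$ is i.i.d.\ Gaussian and $\x$ is given by (\ref{eq:signal}) with the fixed numbers $\xi_i$. Then Algorithm \ref{alg:main} accepts structured $\U$ with probability $p+o(1)$.
\end{thm}

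\begin{proof}
For uniform $\U$, the entries of $\A$ are independent, and by Lemma \ref{lem:dg}(i) each is within $n^{-10}$ of $\Nor(0,1)$. The acceptance probability is therefore within $mn^{-9}$ of $p$.

Algorithm \ref{alg:main} can be implemented by a circuit of size $N^{O(1)}$, up to an error $o(1)$ in its acceptance probability. Indeed, the discrete Gaussians can be truncated to polynomially many points. For both kinds of $\U$, each entry of $\A$ and $\y$ has a density bounded by $TN^{O(1)}$. Working with $O(\log T)$ more binary places than the decoder reads therefore alters the decoder's input with probability $o(1)$.

For $0\le j\le m$, let $\U^{(j)}$ have its first $j$ rows as in (\ref{eq:structured}) and its other rows uniform. Suppose the acceptance probabilities on $\U^{(0)}$ and $\U^{(m)}$ differ by a constant $\eta>0$ for infinitely many $n$. Then for some $j$ those on $\U^{(j-1)}$ and $\U^{(j)}$ differ by at least $\eta/m$. Given $n$ samples $({\bf p}_i,u_i)$ of an LWE challenge, let $\Pm$ have columns ${\bf p}_i$ and use $(u_1,\dots,u_n)$ as row $j$. Generate the earlier rows from $\Pm$ with fresh secrets and errors, and the later rows uniformly. The result has the law of $\U^{(j)}$ for LWE samples and of $\U^{(j-1)}$ for uniform samples. This gives a distinguisher of size $N^{O(1)}\le T$ with advantage $\Omega(1/m)>1/T$, a contradiction.
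\end{proof}

\section{Failure of Approximate Support Recovery, Step 2 of the Algorithm}
\label{sec:fail}

In this section $\U$ is structured. Let $W=(\Sm,\Pm,\Em,\Zm)$ collect the randomness behind the matrix. It determines $\A$ and is independent of $K$. Define
\[
\Zm^\circ=\Zm-\Em,\qquad \Gamma=\Z^m+q^{-1}\Sm\,\Z^\ell .
\]
Since $\Zm\equiv\U \pmod 1$, we have $\Zm^\circ\equiv\Sm\Pm/q\pmod 1$. Hence every integer combination of the columns of $\Zm^\circ$ lies in the lattice $\Gamma$. We also put
\[
H=k\log(n/k),\qquad J=\frac m2\log(k\log n).
\]
The hypothesis $m\le(1-\epsilon)m^*$ says that $J\le(1-\epsilon)H$. Both $k$ and $m$ are $o(H)$.

We first show that $\Zm^\circ\one_K$ takes few values, so that many supports give the same value. We then show that these supports are typically almost disjoint.

\begin{lem}
\label{lem:few}
For $\rho\ge1$, a ball of radius $\rho\sqrt m$ contains at most $(7\rho)^m$ points of any translate of $\Z^m$. Moreover, there is a set $V\subset\Gamma$, determined by $W$, such that
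\[
\Prob(\Zm^\circ\one_K\notin V)\le\frac1{\log k},\qquad |V|\le Q,
\]
where $Q$ is a deterministic number with $\log Q=J+o(H)$.
\end{lem}

\begin{proof}
The unit cubes centered at the points in question have disjoint interiors and lie in a ball of radius $(\rho+\frac12)\sqrt m$. The volume of that ball is at most $\big(\sqrt{2\pi e}\,(\rho+\frac12)\big)^m\le(7\rho)^m$.

By Lemma \ref{lem:dg}(ii), $\E(Z^\circ_{ji})^2\le 6R^4\log n+2\alpha^2\le8R^4\log n$. The covariance matrix of $\one_K$ is
\[
\frac{k(n-k)}{n(n-1)}\Big(\Id-\frac1n\one\one^T\Big)\preceq\frac kn\Id ,
\]
where $\one$ is the all-ones vector. Therefore
\begin{equation}
\E\Big\|\Zm^\circ\one_K-\frac kn\Zm^\circ\one\Big\|^2\le\frac kn\,\E\|\Zm^\circ\|_F^2\le 8R^4mk\log n .
\label{eq:var}
\end{equation}
Let $\rho^2=8R^4k\log n\log k$, and let $V$ consist of the points of $\Gamma$ within distance $\rho\sqrt m$ of $\frac kn\Zm^\circ\one$. Markov's inequality gives the probability bound. The lattice $\Gamma$ is a union of at most $q^\ell$ translates of $\Z^m$, so $|V|\le Q:=q^\ell(7\rho)^m$. Finally, (\ref{eq:params}) and $R=k^{o(1)}$ give
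\[
\log Q=o(k)+\frac m2\big(\log(k\log n)+o(\log k)\big)=J+o(H).\qedhere
\]
\end{proof}

Let $F(K)$ be the family of $k$-sets $K'$ with $\Zm^\circ\one_{K'}=\Zm^\circ\one_K$.

\begin{lem}
\label{lem:overlap}
Given $(W,K)$, let $K'$ be uniform in $F(K)$. Then $\E|K\cap K'|=o(k)$.
\end{lem}

\begin{proof}
Put $\tau=\binom nk/(kQ)$. As $\binom nk\ge e^H$, we have
\begin{equation}
\log\tau\ge H-J-o(H)\ge\epsilon H-o(H).
\label{eq:tau}
\end{equation}
For fixed $W$, at most $Q\tau$ supports satisfy both $\Zm^\circ\one_K\in V$ and $|F(K)|<\tau$. Hence
\[
\Prob(|F(K)|<\tau)\le\frac1k+\frac1{\log k}.
\]
Fix $\eta\in(0,1)$, and let $X_j$ be the number of members of $F(K)$ with exactly $j$ elements outside $K$. Then
\begin{equation}
\Prob(|K\cap K'|\ge\eta k)\le o(1)+\sum_{0\le j\le(1-\eta)k}\frac{\E X_j}{\tau}.
\label{eq:sum}
\end{equation}
The number of all $k$-sets with $j$ elements outside $K$ is
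\begin{equation}
\binom kj\binom{n-k}j\le\exp\Big(\frac jkH+2k\Big).
\label{eq:shell}
\end{equation}
Here we used $\binom kj\le2^k$, $\binom nj\le(en/j)^j$ and $j\log(ek/j)\le k$.

If $j\le\epsilon k/2$, then (\ref{eq:tau}) and (\ref{eq:shell}) already give $\E X_j/\tau\le\exp(-\epsilon H/2+o(H))$.

Now let $\epsilon k/2<j\le(1-\eta)k$. Fix $K$ and a $k$-set $K''$ with $j$ elements outside $K$, and condition on $(\Sm,\Pm,\Em)$. The entries of $\Zm$ are then independent discrete Gaussians. The event $K''\in F(K)$ says that
\[
\Zm(\one_K-\one_{K''})=\Em(\one_K-\one_{K''}).
\]
In each row, this prescribes the value of a signed sum of $2j$ entries of $\Zm$. By Lemma \ref{lem:dg}(iii) and the independence of the rows, its probability is at most
\[
(2j\log n)^{-m/2}\le\epsilon^{-m/2}e^{-J}=e^{-J+o(H)} .
\]
Together with (\ref{eq:shell}) and the first inequality of (\ref{eq:tau}), this gives
\[
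\frac{\E X_j}{\tau}\le\exp\big((1-\eta)H-J-(H-J)+o(H)\big)=\exp(-\eta H+o(H)).
\]
These estimates are uniform in $j$, and the sum in (\ref{eq:sum}) has at most $k+1$ terms. So (\ref{eq:sum}) tends to zero for every $\eta$, which proves the lemma.
\end{proof}

\begin{thm}[The structured matrix hides the support]
\label{thm:hide}
Let $L$ be a set of size at most $2k$ that is an arbitrary function of $W$, of $\Zm^\circ\one_K$, and of independent randomness. Then $\E|L\cap K|=o(k)$, uniformly over all such functions.
\end{thm}

\begin{proof}
Given $(W,\Zm^\circ\one_K)$, the sets $K$ and $K'$ of Lemma \ref{lem:overlap} are independent and uniform on the same family, and $L$ is independent of $K$. Let $\pi_i$ be the conditional probability that $i\in K$. By the Cauchy--Schwarz inequality,
\[
\E|L\cap K|=\E\sum_{i\in L}\pi_i\le\Big(2k\,\E\sum_{i=1}^n\pi_i^2\Big)^{1/2}=\big(2k\,\E|K\cap K'|\big)^{1/2}=o(k).\qedhere
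\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that an efficient decoder has $\E|L\cap K|\ge\eta k$ for a constant $\eta>0$ and infinitely many $n$.

We first pass to fixed amplitudes of moderate size. Let $R=\log k$ and $I=\{i:1/R\le|\xi_i|\le R\}$. Since $f$ is fixed and has no atom at zero, $\Prob(i\in I)\to1$. With probability $1-o(1)$ we therefore have
\[
n':=|I|=(1-o(1))n,\qquad k':=|K\cap I|=(1-o(1))k ,
\]
and all the $\xi_i$ and all entries of $\A$ are at most $n$ in magnitude. By averaging, we can fix values of $(\xi_i)_{i\le n}$, $K\setminus I$ and $\A_{[n]\setminus I}$ that obey these bounds and for which the conditional expectation of $|L\cap K\cap I|$ is at least $\eta k/2$.

Under this conditioning, $K\cap I$ is a uniform $k'$-subset of $I$ and $\A_I$ is still i.i.d.\ Gaussian. Build the fixed columns, and their contribution to $\y$, into the decoder. We obtain an efficient decoder for dimensions $(n',k')$ and fixed amplitudes of magnitude in $[1/R,R]$. Its output has size at most $k\le2k'$. Also $m^*(n',k')=(1+o(1))m^*(n,k)$, so $m\le(1-\epsilon/2)m^*(n',k')$. We now rename $(n',k',\epsilon/2)$ as $(n,k,\epsilon)$, keeping $\ell$, $T$ and $N$. By Theorem \ref{thm:transfer}, Algorithm \ref{alg:main} accepts structured $\U$ with probability at least $\eta/2-o(1)$.

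On the other hand, by (\ref{eq:cancel}) the decoder is given
\[
\y=h\Zm^\circ\one_K+h\Em\one_K+\sigma\w .
\]
Let $\y^\circ=h\Zm^\circ\one_K+\sigma\w$. Given $(W,K)$, the laws of $\y$ and $\y^\circ$ are Gaussian with covariance $\sigma^2\Id$, and their total variation distance is at most $h\|\Em\one_K\|/\sigma$. By (\ref{eq:params}),
\begin{equation}
\frac{h\,\E\|\Em\one_K\|}{\sigma}\le\frac{\alpha\sqrt{mk}}{\sigma}\le\frac{\alpha n}\sigma\to0 .
\label{eq:flood}
\end{equation}
Replacing $\y$ by $\y^\circ$ thus changes the acceptance probability by $o(1)$. After this replacement, $L$ is a function of $W$, of $\Zm^\circ\one_K$ and of independent randomness. By Theorem \ref{thm:hide} the acceptance probability is $o(1)$, which is a contradiction.
\end{proof}

\section{Generalization to Noiseless Measurements and Other Matrices}
\label{sec:gen}

\subsection{Noiseless Measurements}

Theorem \ref{thm:main} is false with $\sigma=0$. Given polynomially many exact digits, lattice basis reduction recovers a $\{0,\pm1\}$ signal from a single Gaussian measurement \cite{GZ18}. We give two ways in which the lower bound survives without measurement noise.

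The first concerns decoders that tolerate approximate sparsity. Let $\x_{(k)}$ keep the $k$ largest entries of $\x$ in magnitude and set the others to zero. Call a decoder \emph{$\kappa$-robust} if, for each fixed $\x\in[-2,2]^n$, its output $\hat\x$ on $(\A,\A\x)$ satisfies
\[
\|\hat\x-\x\|\le\kappa\|\x-\x_{(k)}\|_1+1/n
\]
with probability at least $1/2$. This is a very lenient form of the weak robustness on which the analysis of \cite{KXAH} rests.

\begin{thm}[Robust decoders]
\label{thm:robust}
In setting (P) or (S), an efficient $\kappa$-robust decoder for i.i.d.\ Gaussian matrices with $1\le\kappa\le N^{O(1)}$ requires $m\ge(1-o(1))m^*$.
\end{thm}

\begin{proof}
Suppose $m\le(1-\epsilon)m^*$ for infinitely many $n$. Take $\pm1$ entries and the admissible noise level $\sigma=1/(\kappa n^2)$ in (\ref{eq:model}). Since $m=o(n)$, we have $\A\A^T\succeq2\Id$ with probability $1-o(1)$. On this event, add to $\y$ an independent $\Nor(0,\sigma^2(\A\A^T-\Id))$ vector. Given $(\A,\x)$, the result has the law of $\A\x'$, where $\x'=\x+\sigma{\bf g}$ and ${\bf g}\sim\Nor(0,\Id)$ is independent of $(\A,\x)$.

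With probability $1-o(1)$ we have $\sigma\|{\bf g}\|_1\le\sigma n=1/(\kappa n)$. In that case $\x'\in[-2,2]^n$ and $\|\x'-\x'_{(k)}\|_1\le1/(\kappa n)$. The robust decoder therefore achieves $\|\hat\x-\x\|\le3/n$ with probability at least $1/2-o(1)$. The $k$ largest entries of $\hat\x$ then form $K$, contradicting Theorem \ref{thm:main}.
\end{proof}

The second has no noise and no robustness requirement, and only asks that the matrix be stored with finite precision. Let $\A^{[b]}$ be the i.i.d.\ Gaussian matrix with each entry rounded to the nearest multiple of $2^{-b}$.

\begin{thm}[Exact measurements with a rounded matrix]
\label{thm:round}
In setting (P) or (S), let $b=O(\log N)$ and $m\le(1-\epsilon)m^*/2$. Let $\x$ be uniform among the vectors in $\{0,\pm1\}^n$ with $k$ nonzero entries. Every efficient decoder that is given $\A^{[b]}$ and the exact vector $\A^{[b]}\x$ outputs $\x$ with probability $o(1)$.
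\end{thm}

The signal is identifiable here as soon as $mb\ge2k\log_2(2n)$. Indeed, there are at most $(2n)^k$ other candidates, and each gives the same measurements with probability at most $2^{-bm}$.

\begin{proof}
Run Step 1 of Algorithm \ref{alg:main} with $R=1$ and all $\xi_i=1$, and round $\A=h\Zm$. Then draw $\x$, put $\y=\A^{[b]}\x$, and accept if the decoder returns $\x$. As in Theorem \ref{thm:transfer}, it suffices to show that structured $\U$ is accepted with probability $o(1)$. We may take $\alpha\le2^{-b-1}$.

Since $\x$ is an integer vector, $\Zm^\circ\x\in\Gamma$. Since $\E\x\x^T=\frac kn\Id$, the proof of Lemma \ref{lem:few}, with the ball centered at the origin, places $\Zm^\circ\x$ in a set of size $e^{J+o(H)}$ with probability $1-o(1)$. Next,
\[
\y-h\Zm^\circ\x=(\A^{[b]}-\A+h\Em)\x ,
\]
and each entry of the matrix on the right has second moment at most $4^{-b}$. So $\E\|2^b\y-2^bh\Zm^\circ\x\|^2\le mk$. With probability $1-o(1)$, the integer vector $2^b\y$ is thus within $\sqrt{mk\log k}$ of $2^bh\Zm^\circ\x$. By Lemma \ref{lem:few}, this leaves at most $(7\sqrt{k\log k})^m\le e^{J+o(H)}$ values of $\y$ for each value of $\Zm^\circ\x$.

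With probability $1-o(1)$, then, $\y$ lies in a set determined by $W$ of size at most $e^{2J+o(H)}\le e^{(1-\epsilon)H+o(H)}$. For fixed $W$ and fixed random bits, the decoder returns one signal for each $\y$. There are at least $e^H$ equally likely signals, so it succeeds with probability $o(1)$.
\end{proof}

\subsection{Perturbations of Arbitrary Matrices}

Specially designed matrices can be decoded efficiently from $O(k)$ exact measurements, as in Prony's method. The next theorem limits every design once its entries are perturbed, even though the decoder knows the perturbation.

\begin{thm}[Perturbed matrices]
\label{thm:perturbed}
In setting (P) or (S), let $\A=\M+\G$, where $\G$ is i.i.d.\ standard Gaussian and $\M$ is any fixed matrix with $|M_{ji}|\le B$, $1\le B\le n^{O(1)}$. Let $f$ and $\sigma$ be as in Theorem \ref{thm:main}, fix $0<\epsilon<\eta\le1$, and suppose that
\[
m\le(\eta-\epsilon)\,\frac{2k\log(n/k)}{\log(B^2k\log n)} .
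\]
Then $\Prob(|L\cap K|\ge\eta k)\to0$ for every efficient decoder.
\end{thm}

\begin{proof}
Pass to fixed amplitudes as in the proof of Theorem \ref{thm:main}. This replaces the target $\eta$ by some $\eta'=\eta-o(1)$ and allows $|L|\le2k$. In Step 1, give $Z_{ji}$ the center $\xi_iM_{ji}/h$. In Step 2, accept if $|L\cap K|\ge\eta'k$. By Lemma \ref{lem:dg}(i), uniform $\U$ now yields $\M+\G$ up to total variation $o(1)$. As in Theorem \ref{thm:transfer}, it suffices to treat structured $\U$, and by (\ref{eq:flood}) we may replace $\y$ by $\y^\circ$.

The bound (\ref{eq:var}) grows by a factor $O(B^2)$. Hence $\Zm^\circ\one_K$ lies, with probability $1-o(1)$, in a set $V$ determined by $W$ with
\[
\log|V|\le\frac m2\log(B^2k\log n)+o(H)\le(\eta-\epsilon)H+o(H).
\]
Fix $W$, $\w$ and the decoder's random bits. The values in $V$ lead to at most $|V|$ outputs $L$. A fixed set of size at most $2k$ contains at least $\eta'k$ elements of $K$ with probability at most $2^{2k}(k/n)^{\eta'k}=e^{-\eta H+o(H)}$. By a union bound, the acceptance probability is at most $e^{-\epsilon H+o(H)}+o(1)$.
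\end{proof}

In this generality the order $k\log(n/k)/\log k$ is best possible. Take $\pm1$ entries, and let $k\le\sqrt n$ divide $n$. Split the columns into $k$ equal blocks, and give each block its own $r=\lceil\log(n/k)/\log k\rceil$ rows. In those rows, let the columns of $\M$ in the block be distinct vectors from $\{k,2k,\dots,k^2\}^r$, and let $\M$ vanish elsewhere. Then $B=k^2$ and $m=kr$. With high probability all entries of $\G\x+\sigma\w$ are below $k/2$ in magnitude, so rounding $\y$ gives $\M\x$. A table lookup then finds every element of $K$ that is alone in its block, which on average is a fraction $1/e+o(1)$ of the support.

\section{Conclusion}

Assuming LWE, an efficient decoder that tolerates inverse-polynomial noise needs $(2-o(1))k\log(n/k)/\log(k\log n)$ Gaussian measurements to find any constant fraction of the support. This holds for every fixed distribution of the nonzero entries with finite variance. Reweighting and other uses of that distribution can improve on $\ell_1$ minimization, but they cannot reach the information-theoretic limit at the sparsities $k\le n^{2/3-\epsilon}$ covered by our assumptions.

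Three questions remain. The first is whether the denominator in (\ref{eq:mstar}) can be removed for i.i.d.\ Gaussian matrices. The example after Theorem \ref{thm:perturbed} shows that such a proof could not extend to all perturbed matrices. The second is whether a hard phase at linear sparsity follows from a standard assumption. The third is whether the bound holds for exact real Gaussian measurements of a signal with Gaussian nonzero entries, with no robustness required of the decoder.

\appendix

\section{Proof of Lemma \ref{lem:search}}
\label{app:search}

Condition on $\x$. With probability tending to one $\|\w\|\le2\sqrt m$, and then $\y$ is within $2\sigma\sqrt m$ of the span of $\A_K$.

Consider a $k$-set $L$ that misses some $i$ with $|x_i|\ge1/n$. The vector $\A_{K\setminus L}\x_{K\setminus L}+\sigma\w$ is independent of $\A_L$, and its entries are i.i.d.\ Gaussian with variance at least $n^{-2}$. The distance from $\y$ to the span of $\A_L$ is the norm of the projection of this vector onto an $(m-k)$-dimensional subspace. A standard Gaussian lies in $[-t,t]$ with probability at most $t$. So this distance is at most $2\sigma\sqrt m$ with probability at most
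\[
(2\sigma n\sqrt m)^{m-k}\le(\sigma n^2)^{\epsilon k}\le n^{-2k}.
\]
A union bound over at most $n^k$ sets proves the first claim. The others follow because $\Prob(|\xi_1|<1/n)\to0$ in general, and $k\,\Prob(|\xi_1|<1/n)\le k/n\to0$ for Gaussian or $\pm1$ entries. \qed

\section{Proof of Lemma \ref{lem:dg}}
\label{app:dg}

By Poisson summation, for every real $\omega$,
\begin{equation}
\sum_{z\in u+\Z}\varphi_t(z-\mu)\,e^{2\pi \mathrm{i}\omega z}
=\sum_{\nu\in\Z}e^{2\pi \mathrm{i}(\nu u+(\omega-\nu)\mu)}\,e^{-2\pi^2t^2(\omega-\nu)^2}.
\label{eq:poisson}
\end{equation}
Let $\Theta(u)$ be the value of this sum at $\omega=0$, which is the normalizing constant of $D(u;\mu,t)$. Since $t^2\ge\log n$,
\begin{equation}
|\Theta(u)-1|\le2\sum_{\nu\ge1}n^{-2\pi^2\nu^2}\le n^{-19}.
\label{eq:theta}
\end{equation}

(i) For uniform $u$, the variable $z$ has density $\varphi_t(z-\mu)/\Theta(z\bmod1)$. The claim follows from (\ref{eq:theta}).

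(ii) The sum of an integrable function over a coset of $\Z$ differs from its integral by at most its total variation. The function $z^2\varphi_t(z)$ has integral $t^2$ and total variation $8t/(e\sqrt{2\pi})\le1.2\,t$. Hence $\E(z-\mu)^2\le(t^2+1.2\,t)/\Theta(u)\le3t^2$.

(iii) For $|\omega|\le\frac12$, the terms of (\ref{eq:poisson}) with $\nu\ne0$ have total magnitude at most $3n^{-\pi^2/2}$. Put $a(\omega)=e^{-2\pi^2\omega^2\log n}$. Using (\ref{eq:theta}) and $\pi^2/2>4$, we get
\[
\big|\E e^{2\pi\mathrm{i}\omega z_i}\big|\le\min\{1,\ a(\omega)+n^{-4}\}.
\]
The map $s\mapsto s^r$ is $r$-Lipschitz on $[0,1]$. The characteristic function of the signed sum therefore has magnitude at most $a(\omega)^r+rn^{-4}$ at $2\pi\omega$. The sum is supported on a coset of $\Z$, so Fourier inversion bounds each of its atoms by
\[
\int_{-1/2}^{1/2}\big(a(\omega)^r+rn^{-4}\big)\,d\omega\le\frac1{\sqrt{2\pi r\log n}}+n^{-3}\le\frac1{\sqrt{r\log n}} .
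\]
This completes the proof. \qed

\end{document}
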